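# Efficiency Limits for Local Regression Distribution Estimators at the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how close minimum distance density estimators based on redundant regressors can come to their variance bound at a boundary point. We study the class of Cattaneo, Jansson and Ma (2024), which has a free intercept, a bounded and compactly supported kernel, and $k$ redundant regressors that are equivariant under rescaling. First, for the uniform kernel, we compute the infimum of the asymptotic variance over all such regressors, for every $k$, every polynomial order $p$ and every derivative. For the density and all large $k$, the best efficiency is exactly $1-4^{1-k}p^2/(p+2)^2$. Second, we show that for every fixed kernel and every $k$ the variance stays bounded away from the bound. Third, we prove that away from the boundary point, with the uniform kernel, the bound is tight for every $p$. Finally, for smooth positive densities on an unknown interval, we construct a regression with unbounded weights that attains the bound at boundary and interior points without redundant regressors.

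## 1 Introduction

Density estimates at the edge of a support are needed throughout empirical economics, notably in tests for manipulation at a regression discontinuity cutoff. A popular method regresses the empirical distribution function on a local polynomial of order $p$ (Cattaneo, Jansson and Ma, 2020). It corrects boundary bias without being told where the boundary is.

Cattaneo, Jansson and Ma (2024), henceforth CJM, showed that this method can be made more precise. They add regressors whose coefficients are known to be zero and impose that restriction by minimum distance. They derive a lower bound on the resulting variance at every evaluation point. At interior points, they verify for $p\le10$ that a single regressor $u^j$ approaches the bound as $j\to\infty$. Whether the bound is tight at the boundary is left open.

We show that it is not, and measure the shortfall. Section 3 first treats the uniform kernel. At the boundary, the regressor $u^j$ lowers the variance of the density estimator only by the fraction $1/(2p+2)^2$ in the limit. The variance remains $(p+2)^2/(4p+4)$ times the bound, a ratio that diverges with $p$. We then optimize over all $k$ regressors allowed by the assumptions of CJM. All the optimal regressors, with at most one exception, are limits of very *low* powers of $u$. For large $k$, each further regressor removes exactly three quarters of the remaining efficiency loss. If only monomials are used, the loss is $p^2/(p+k+1)^2$ for large $k$.

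The failure is not specific to the uniform kernel. For every fixed kernel in the class, the excess variance has a positive lower bound that depends on the regressors only through their number. If the kernel is positive at zero, coming within $\varepsilon$ of the bound takes at least of order $\log(1/\varepsilon)$ regressors. For such kernels, the same holds for the worst-case mean squared error of the density estimator, even when the bandwidth is chosen freely.

Section 4 gives the positive results. We obtain the interior variance in closed form, which proves the tightness claim of CJM for all $p$. We also show that weighting the regression in the manner of Anderson and Darling (1952) attains the bound at boundary and interior points, with the support unknown.

Several earlier works are related. The interior bound is the variance of the minimum variance kernels in Granovsky and Müller (1991). Imai and Okamoto (2023) show that kernel choice matters for the local polynomial density estimator at a boundary; our question concerns the choice of redundant regressors. The source of the loss is that the equivalent kernel must vanish at the boundary. That such a constraint is costly is familiar from the boundary kernels of Müller (1991) and Müller and Wang (1994). Our contribution is to determine how much of this cost redundant regressors can recover.

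When the support is known, the supplement to CJM gives an estimator outside their class that attains the bound. Bertin, Klutchnikoff and Ouimet (2023) study that type of estimator on general domains, including estimated ones. The role of endpoints in efficient regression with Brownian errors is also known (Dette, Pepelyshev and Zhigljavsky, 2016). Our proofs use Müntz–Legendre polynomials (Borwein, Erdélyi and Zhang, 1994) and an extrapolation argument from the power sum method of Turán (1984).

Section 2 fixes notation, and Sections 3 and 4 state the results. Section 5 reports numerical values and Section 6 closes. All proofs are in the Appendix.

## 2 Setup

Let $x_1,\dots,x_n$ be independent draws from a distribution $F$ with density $f$ and support $\mathcal X=[x_L,x_U]$. Write $\hat F$ for the empirical distribution function. At an evaluation point $\mathsf x$, the local regression estimator is
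$$
\hat\theta=\operatorname*{argmin}_\theta\sum_{i=1}^nK\Big(\frac{x_i-\mathsf x}h\Big)\big(\hat F(x_i)-R(x_i-\mathsf x)'\theta\big)^2,\qquad R=(1,P',Q')'.
$$
Here $P(u)=(u,\dots,u^p/p!)'$ with $p\ge1$, and $Q$ contains $k\ge0$ redundant regressors. The coefficients on $P$ estimate $f(\mathsf x),\dots,f^{(p-1)}(\mathsf x)$. Fix $0\le\ell\le p-1$. The minimum distance estimator of $f^{(\ell)}(\mathsf x)$ subtracts from the relevant coefficient the variance-minimizing linear combination of the coefficients on $Q$. The intercept is unrestricted.

We take $\mathsf x=x_L+ch$ with $c\in[0,1]$, so the rescaled window is $\mathcal U=[-c,1]$. The boundary point is $c=0$, and $c=1$ gives the formulas for an interior point. Integrals and the $L^2$ norm $\|\cdot\|$ are over $\mathcal U$ unless stated otherwise. Define
$$
\Gamma=\int RR'K,\qquad \Sigma=\iint(\min\{u,v\}+c)R(u)R(v)'K(u)K(v)\,du\,dv,
$$
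and $\Omega=\Gamma^{-1}\Sigma\Gamma^{-1}$. By Theorem 1 and Section 3.3 of CJM, and Section 3 of their supplement, the minimum distance estimator scaled by $\sqrt{nh^{2\ell+1}}$ has asymptotic variance
$$
\mathsf{AsyVar}(Q)=f(\mathsf x)\,e_\ell'\big[\Omega_{PP}-\Omega_{PQ}\Omega_{QQ}^{-1}\Omega_{QP}\big]e_\ell. \tag{1}
$$
Here $e_\ell$ is the $(\ell+1)$th unit vector, and $f(\mathsf x)$ is read as its limit when $\mathsf x$ moves with $h$.

With $\dot P$ the derivative of $P$, the bound of CJM is
$$
\nu_\ell=f(\mathsf x)\|\phi_\ell^*\|^2,\qquad \phi_\ell^*(u)=e_\ell'\Big(\int\dot P\dot P'\Big)^{-1}\dot P(u).
$$
We study the relative excess variance $\Delta(Q)=\mathsf{AsyVar}(Q)/\nu_\ell-1$, and call $1/(1+\Delta(Q))$ the efficiency.

## 3 Efficiency at the Boundary

### 3.1 Assumptions

**Assumption 1.**

(i) On $\mathcal X$, the density is positive and has $\max\{p,2\}$ continuous derivatives.

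(ii) $K$ is a symmetric probability density, continuous on $[-1,1]$ and zero elsewhere.

(iii) Each $Q_j$ is bounded on bounded sets. For each $h>0$ there is $\upsilon_j(h)>0$ such that $Q_j(u/h)=\upsilon_j(h)Q_j(u)$ for all $u$.

(iv) $\Gamma$ is nonsingular.

Parts (ii)–(iv) are required by Assumption 1 of CJM. We call $Q$ *admissible* if it satisfies (iii) and (iv).

Let $\Phi$ be the set of functions $\phi(u)=\int_u^1K(v)q(v)\,dv$, with $q$ in the span of the components of $R$, such that
$$
\phi(-c)=0,\qquad \int\phi\dot P=e_\ell.
$$
These are the equivalent kernels among which minimum distance chooses.

**Lemma 1 (Equivalent Kernels).** *Let Assumption 1 hold.*

1. $\Delta(Q)=\min_{\phi\in\Phi}\|\phi-\phi^*_\ell\|^2/\|\phi^*_\ell\|^2$.
2. *If $c=0$, then on $(0,\infty)$ each $Q_j$ is a nonzero multiple of $u^{\lambda_j}$. The exponents $\lambda_j$ are distinct elements of $(0,\infty)\setminus\{1,\dots,p\}$.*

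Every $\phi\in\Phi$ vanishes at both ends of the window, whereas the polynomial $\phi_\ell^*$ does not. A high power $u^j$ lets $\phi$ fall steeply to zero at $u=\pm1$, which suffices at an interior point. At the boundary, $\phi$ must also rise steeply at $u=0$, and nonnegative powers are poorly suited to this.

### 3.2 Asymptotic Variance

For exponents $\lambda=(\lambda_1,\dots,\lambda_k)$, put
$$
\xi=\frac p{\ell+1},\qquad z=(-1)^k(p+2)\prod_{j=1}^k\frac{\lambda_j+2}{\lambda_j+1},\qquad B=4p+4+\sum_{j=1}^k(2\lambda_j+3).
$$
Define
$$
\Delta_0(z)=\frac{(2\ell+1)\xi^2}{z^2-p^2},\qquad
\Psi(\lambda)=\Delta_0(z)+(2\ell+1)\frac{\big(1-\frac{\xi}{z+p}\big)^2}{B-\frac{z-p}{z+p}}. \tag{2}
$$
Since $|z|\ge p+2$, the ratio $(z-p)/(z+p)$ lies in $(0,p+1]$. Both terms are therefore nonnegative, and $\Psi$ extends continuously to $[0,\infty]^k$.

**Theorem 1 (Boundary Variance).** *Let Assumption 1 hold with $c=0$ and $K$ uniform. Then $\Delta(Q)=\Psi(\lambda)$.*

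The first term in (2) is the cost of the constraint $\phi(0)=0$. The second is the additional cost of $\phi(1)=0$. Sending an exponent to infinity removes only the second.

For the density, the theorem gives
$$
\frac{\mathsf{AsyVar}}{\nu_0}=\frac{(p+1)(p+2)^2}{(2p+1)(2p+3)}\quad\text{if }k=0,
\qquad
\lim_{j\to\infty}\frac{\mathsf{AsyVar}(u^j)}{\nu_0}=\frac{(p+2)^2}{4p+4}.
$$
The second ratio is $1-(2p+2)^{-2}$ times the first, and both grow like $p/4$.

### 3.3 Optimal Redundant Regressors

We consider three classes of admissible regressors. The second is the class covered by the uniform inference results of CJM. In each class, $\zeta_k$ denotes the supremum of $|z|$.

| Class | Exponents | $\zeta_k$ |
|---|---|---|
| All admissible | $\lambda_j>0$ | $(p+2)2^k$ |
| Lipschitz | $\lambda_j>1$ | $(p+2)(3/2)^k$ |
| Monomials | integers $\lambda_j>p$ | $p+k+2$ |

**Theorem 2 (Optimal Regressors).** *Let Assumption 1 hold with $c=0$, $K$ uniform and $k\ge1$.*

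1. *Over all admissible $Q$ of dimension $k$,*
$$\inf_Q\Delta(Q)=\min\big\{\Psi(0,\dots,0,0),\ \Psi(0,\dots,0,\infty)\big\}.$$
2. *In each of the three classes,*
$$\Delta_0(\zeta_k)\le\inf_Q\Delta(Q)\le\Delta_0(\zeta_{k-1}).$$
*The upper bound is an equality whenever $\zeta_{k-1}^2\ge5p^2(4p+3k+4)$, and hence for all large $k$.*

As $m$ exponents tend to zero, the span of their powers and the intercept tends to the span of $1,\log u,\dots,\log^m u$. The best choice is thus, in the limit, either $k$ powers of the logarithm, or $k-1$ of them and one very high power of $u$.

For the density and large $k$, the best efficiencies in the three classes are
$$
1-\Big(\frac14\Big)^{k-1}\frac{p^2}{(p+2)^2},\qquad
1-\Big(\frac49\Big)^{k-1}\frac{p^2}{(p+2)^2},\qquad
1-\frac{p^2}{(p+k+1)^2}.
$$

### 3.4 General Kernels

One might hope to close the gap with another kernel, or to offset it by changing the bandwidth. To address the second possibility, define for functions on $[0,\infty)$
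$$
\mathsf{MSE}(\phi)=\int_0^\infty\phi^2+\Big(\int_0^\infty|\phi(u)|u^p\,du\Big)^2.
$$
This is the normalized worst-case asymptotic mean squared error of a kernel density estimator when the Taylor remainder of $f$ is bounded by a multiple of $|x-\mathsf x|^p$ (Sacks and Ylvisaker, 1981; Cheng, Fan and Marron, 1997). Let $\mathsf{MSE}^*$ be its minimum subject to $\int_0^\infty\phi\dot P=e_0$. Extend each $\phi\in\Phi$ by zero. Multiplying the bandwidth by $t$ replaces $\phi$ with $\phi_t=t^{-1}\phi(\cdot/t)$.

**Theorem 3 (General Kernels).** *Let Assumption 1 hold with $c=0$. There is $\kappa>0$, depending only on $K$ and $p$, such that the following hold for every $k\ge0$ and every admissible $Q$.*

1. *$\Delta(Q)\ge\kappa(k+1)^{-3k}$. If $K(0)>0$, then $\Delta(Q)\ge\kappa e^{-6k}$.*
2. *If $K$ is a polynomial of degree $m$ on $[0,1]$ and $Q$ consists of monomials, then*
$$\Delta(Q)\ge\Delta_0\big(p+1+(k+1)(m+1)\big).$$
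3. *If $K(0)>0$ and $\ell=0$, then $\mathsf{MSE}(\phi_t)\ge\mathsf{MSE}^*+\kappa e^{-6k}$ for all $\phi\in\Phi$ and $t>0$.*

We do not claim that the constant 6 is sharp, but Theorem 2 shows that the exponential order is. Part 2 covers the triangular and Epanechnikov kernels. With either kernel and a fixed number of monomials, the efficiency of the density estimator is $O(1/p)$.

## 4 Attaining the Bound

### 4.1 Points Away from the Boundary

The obstruction disappears once the evaluation point lies strictly inside the window.

**Theorem 4 (Tightness for Every Order).** *Let Assumption 1 hold with $K$ uniform.*

1. *Let $c=1$ and $Q(u)=u^j$, where $j>p$ and $j-\ell$ is odd. Let $\bar p\in\{p,p+1\}$ have the parity of $\ell$. Then*
$$\mathsf{AsyVar}(Q)=\nu_\ell+\frac{f(\mathsf x)\,\phi_\ell^*(1)^2}{j+\bar p+2}.$$
2. *Let $0<c\le1$ and $Q(u)=(|u|^j,\operatorname{sign}(u)|u|^j)'$. Then $\mathsf{AsyVar}(Q)\to\nu_\ell$ as $j\to\infty$.*

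For $p=1$ and the regressor $u^{2j+1}$, part 1 returns the value $f(\mathsf x)(4j+11)/(8j+20)$ computed by CJM.

The proof of part 2 also shows that two features of the class are essential to Section 3. If the researcher knows that $\mathsf x=x_L$, the intercept can be treated as redundant, and $u^j$ then approaches the bound. If Assumption 1(iii) is dropped, the bandwidth-dependent regressors $\exp(\pm j(x_i-\mathsf x)/h)$ approach it for every $c\in[0,1]$. Both devices give the bound only as $j\to\infty$. Giving up a third feature, the bounded kernel, yields the bound exactly.

### 4.2 Anderson–Darling Weights

Let $x_-$ and $x_+$ be the smallest and largest observations in $(\mathsf x-h,\mathsf x+h]$. With $R=(1,P')'$, define
$$
\hat\theta_{\mathtt{AD}}=\operatorname*{argmin}_\theta\sum_{x_-<x_i<x_+}\frac{\big(\hat F(x_i)-R(x_i-\mathsf x)'\theta\big)^2}{(x_i-x_-)(x_+-x_i)},
$$
subject to an exact fit at $x_-$ and $x_+$, where the weights are infinite. The solution is unique if the window contains at least $p+1$ observations; otherwise set it to zero. Let $\hat f^{(\ell)}_{\mathtt{AD}}(\mathsf x)$ be the coefficient on $u^{\ell+1}/(\ell+1)!$.

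We compare it with the estimator from the supplement to CJM that requires a known support:
$$
\hat f^{(\ell)}_{\mathtt{ND}}(\mathsf x)=\frac1{nh^{\ell+1}}\sum_{\mathsf x-h<x_i\le\mathsf x+h}\phi_\ell^*\Big(\frac{x_i-\mathsf x}h\Big).
$$
Here $\phi_\ell^*$ is computed on the true window $[-1,1]\cap(\mathcal X-\mathsf x)/h$.

**Theorem 5 (Efficiency with Unknown Support).** *Let Assumption 1(i) hold, $h\to0$, and $\epsilon_n=\sqrt{\log n/(nh)}\to0$. Then*
$$
\sup_{\mathsf x\in\mathcal X}h^\ell\big|\hat f^{(\ell)}_{\mathtt{AD}}(\mathsf x)-\hat f^{(\ell)}_{\mathtt{ND}}(\mathsf x)\big|=O_{\mathbb P}\big((\epsilon_n+h)(\epsilon_n+h^p)\big).
$$
*If also $nh/\log^2n\to\infty$ and $nh^{2p+1}\to0$, then at $\mathsf x=x_L+ch$ for each $c\in[0,1]$, and at each fixed interior point,*
$$
\sqrt{nh^{2\ell+1}}\big(\hat f^{(\ell)}_{\mathtt{AD}}(\mathsf x)-f^{(\ell)}(\mathsf x)\big)\rightsquigarrow\mathcal N(0,\nu_\ell).
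$$

The estimator needs no estimated weighting matrix and no tuning parameter beyond $h$ and $p$.

## 5 Numerical Illustration

Table 1 evaluates the formulas above for the density at the boundary.

**Table 1.** Asymptotic variance divided by $\nu_0$ at $c=0$. The first five rows use the uniform kernel.

| | $p=1$ | $p=2$ | $p=3$ | $p=4$ |
|---|---|---|---|---|
| No redundant regressor | 1.200 | 1.371 | 1.587 | 1.818 |
| $Q=u^j$, $j\to\infty$ | 1.125 | 1.333 | 1.563 | 1.800 |
| Infimum, $k=1$ | 1.125 | 1.200 | 1.218 | 1.232 |
| Infimum, $k=2$ | 1.029 | 1.062 | 1.059 | 1.058 |
| Infimum, $k=3$ | 1.007 | 1.016 | 1.023 | 1.029 |
| Anderson–Darling weights | 1 | 1 | 1 | 1 |

For the common choice $p=2$, the gain survives when bias is counted. Table 2 compares three estimators without redundant regressors. If $f''(x_L)\ne0$, the asymptotic mean squared error at the best bandwidth is proportional to $(\int\phi^2)^{4/5}|\int u^2\phi|^{2/5}$.

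**Table 2.** Local quadratic density estimation at the boundary.

| Weights | Equivalent kernel $\phi$ | $\int\phi^2$ | $\int u^2\phi$ | Relative mean squared error |
|---|---|---|---|---|
| Uniform | $12u(1-u)(3-5u)$ | $192/35$ | $-1/5$ | 1.38 |
| Triangular | $60u(1-u)^2(1-2u)$ | $40/7$ | $-1/7$ | 1.25 |
| Anderson–Darling | $4-6u$ | $4$ | $-1/6$ | 1 |

## 6 Conclusion

Within the class of CJM, with a fixed kernel and a fixed number of redundant regressors, the variance bound cannot be approached at a boundary point. We computed the exact shortfall for the uniform kernel and bounded it below for every other kernel. The loss is not a cost of not knowing the support, since a differently weighted regression removes it. The exact optimum for non-uniform kernels remains open.

## Appendix: Proofs

Write $\mathcal P_m$ for the polynomials of degree at most $m$, with $\mathcal P_{-1}=\{0\}$. By construction, $\int\phi_\ell^*\pi=\pi^{(\ell)}(0)$ for every $\pi\in\mathcal P_{p-1}$.

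### A.1 Proof of Lemma 1

**Part 1.** By (1), $\mathsf{AsyVar}(Q)/f(\mathsf x)$ is the minimum of $a'\Omega a$ over $a=(0,e_\ell',b')'$ with $b\in\mathbb R^k$. Put $q=a'\Gamma^{-1}R$ and $\phi(u)=\int_u^1Kq$.

As $b$ varies, $q$ ranges over the elements of the span of $R$ with $\int Kq=0$ and $\int KqP=e_\ell$. Integration by parts shows that $\phi$ then ranges over $\Phi$.

Since $\min\{u,v\}+c=\int\mathbf 1(t\le u)\mathbf 1(t\le v)\,dt$, we have $a'\Omega a=\|\phi\|^2$. Finally, $\phi-\phi_\ell^*$ is orthogonal to $\mathcal P_{p-1}$, so $\|\phi\|^2=\|\phi_\ell^*\|^2+\|\phi-\phi_\ell^*\|^2$.

**Part 2.** If $Q_j(1)=0$, then $Q_j$ vanishes on $(0,\infty)$ by (iii), contradicting (iv). Hence $g(t)=Q_j(t)/Q_j(1)=\upsilon_j(1/t)$ is positive and multiplicative on $(0,\infty)$.

Because $g$ is bounded on $(0,1]$ and $g(t^m)=g(t)^m$, we have $g\le1$ there. So $g$ is nondecreasing, and therefore $g(t)=t^{\lambda_j}$ with $\lambda_j\ge0$. Condition (iv) excludes repeated exponents and the values $0,\dots,p$. ∎

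### A.2 Proof of Theorem 1

We use the following result of Borwein, Erdélyi and Zhang (1994, Section 2). For distinct nonnegative numbers $\mu_0,\mu_1,\dots$, in any order, the functions
$$
L_m(u)=\sum_{i=0}^m\frac{\prod_{j<m}(\mu_i+\mu_j+1)}{\prod_{j\le m,\,j\ne i}(\mu_i-\mu_j)}\,u^{\mu_i}
$$
are orthogonal on $[0,1]$, with $\|L_m\|^2=1/(2\mu_m+1)$ and $L_m(1)=1$.

**Values at zero.** Take $\mu_0=0$ and put $z_m=(-1)^m\prod_{j=1}^m(1+1/\mu_j)$. The constant term of $L_m$ is $L_m(0)=z_m/(\mu_m+1)$. Since $z_{m-1}=-z_m\mu_m/(\mu_m+1)$, for $m\ge1$ we have
$$
(2\mu_m+1)L_m(0)=z_m-z_{m-1},\qquad(2\mu_m+1)L_m(0)^2=z_m^2-z_{m-1}^2. \tag{3}
$$
Now set $\mu_m=m$ for $m\le p+1$, $\mu_{p+1+j}=\lambda_j+1$, and $M=p+1+k$. With $\sigma=(-1)^{p-1}$, we get $z_{p-1}=\sigma p$ and $z_M=\sigma z$.

**The minimization.** For the uniform kernel, $\phi\in\Phi$ exactly when $r=\phi^*_\ell-\phi$ lies in the span of $L_p,\dots,L_M$ and
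$$(r(0),r(1))'=v:=(\phi_\ell^*(0),\phi_\ell^*(1))'.$$
The smallest value of $\|r\|^2$ under these constraints is $v'D^{-1}v$, where by (3)
$$
D=\sum_{m=p}^M(2\mu_m+1)\binom{L_m(0)}{1}\binom{L_m(0)}{1}'
=\begin{pmatrix}z^2-p^2&\sigma(z-p)\\ \sigma(z-p)&B\end{pmatrix}.
$$
The terms $m=p$ and $m=p+1$ already make $D$ positive definite.

**The vector $v$.** For a polynomial $\pi$, the $m$th derivative of $u\dot\pi(u)$ at zero is $m\pi^{(m)}(0)$. Integrating the derivative of $u\phi_\ell^*\phi_m^*$ therefore gives
$$
\phi_\ell^*(1)\phi_m^*(1)=(\ell+m+1)\int\phi_\ell^*\phi_m^*,\qquad 0\le m<p.
$$
Also $\phi_0^*=\sum_{m<p}(2m+1)L_m(0)L_m$, so $\phi_0^*(1)=\sum_{m<p}(-1)^m(2m+1)=\sigma p$. Taking $m=\ell$ and $m=0$ yields
$$
\phi_\ell^*(1)^2=(2\ell+1)\|\phi_\ell^*\|^2,\qquad\phi_\ell^*(0)=\sigma\xi\,\phi_\ell^*(1)\ne0. \tag{4}
$$
By Lemma 1, $\Delta(Q)=(2\ell+1)(\sigma\xi,1)D^{-1}(\sigma\xi,1)'$. Completing the square gives (2). ∎

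### A.3 Proof of Theorem 2

Write $\zeta=\zeta_{k-1}$. We begin with the second part.

**Part 2.** The lower bound follows from $\Psi\ge\Delta_0(z)$ and $|z|\le\zeta_k$. For the upper bound, let $k-1$ exponents approach their smallest allowed values and send the last to infinity.

Now suppose $\zeta^2\ge5p^2A$, where $A=4p+3k+4$. In particular, $\zeta\ge3p$. If $|z|\le\zeta$, then $\Psi\ge\Delta_0(\zeta)$.

Otherwise put $\mu=1+\max_j\lambda_j$, so that $\zeta<|z|\le\zeta(1+1/\mu)$ and $B\le A\mu$. Using $\xi\le p$,
$$
\frac{\Delta_0(\zeta)-\Delta_0(z)}{2\ell+1}\le\frac{81}{64}\,\frac{p^2}{\zeta^2}\Big(1-\frac{\zeta^2}{z^2}\Big)\le\frac{81p^2}{32\zeta^2\mu}\le\frac{81}{160A\mu}.
$$
On the other hand, $1-\xi/(z+p)\ge3/4$, so the second term of (2) is at least $9(2\ell+1)/(16A\mu)$. As $9/16>81/160$, we again obtain $\Psi\ge\Delta_0(\zeta)$.

**Part 1.** Both candidate values are limits of admissible choices, so only the lower bound needs proof. Here $\zeta=2^{k-1}(p+2)$ and $\Psi(0,\dots,0,\infty)=\Delta_0(\zeta)$. We may therefore assume $|z|=\zeta(1+y)$ with $0<y<1$.

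*Step 1: reduction to one exponent.* Let $t_j=\log2-\log\frac{\lambda_j+2}{\lambda_j+1}$. Then $\sum_jt_j=\log\frac2{1+y}$ and $\lambda_j=\chi(t_j)$, where $\chi(t)=(2e^{-t}-1)^{-1}-1$.

The function $\chi$ is convex on $[0,\log 2)$ and vanishes at zero, so it is superadditive. Hence $\sum_j\lambda_j\le1/y-1$. At fixed $z$, expression (2) decreases in $B$, so
$$
\Psi(\lambda)\ge\Psi(0,\dots,0,1/y-1)=:a(y)+b(y),
$$
where $a$ and $b$ are the two terms of (2).

*Step 2: a sufficient inequality.* Let $\rho(y)=b(y)/(a(0)-a(y))$. It suffices to show that $\rho(y)\ge\rho(1)$. Indeed, $a$ is decreasing, so this inequality gives
$$
a(0)-a(y)-b(y)=(a(0)-a(y))(1-\rho(y))\le\max\{0,\ a(0)-a(1)-b(1)\}.
$$
That is, $a(y)+b(y)\ge\min\{a(0),a(1)+b(1)\}$, as required.

Put
$$s=(-1)^k\frac p\zeta,\qquad s'=(-1)^k\frac{p-\xi}\zeta,\qquad\eta=\frac2{4p+3k+1}.$$
Substituting $B=4p+3k+2+2/y$ shows that $\rho(y)$ is a positive constant times
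$$
\frac{(y+1+s')^2(y+1-s)}{(y+2)E(y)},\qquad E(y)=y^2+(1+\eta)(1+s)y+\eta(1+s).
$$
Step 3 shows that $E(y)=(y+r_1)(y+r_2)$ with $0<r_1\le r_2$. With $t=1-y$, it follows that
$$
\frac{\rho(y)}{\rho(1)}=\prod_{i=1}^3\frac{1-t\alpha_i}{1-t\beta_i},
$$
where
$$
\alpha=\Big(\frac1{2+s'},\frac1{2+s'},\frac1{2-s}\Big),\qquad\beta=\Big(\frac1{1+r_1},\frac1{1+r_2},\frac13\Big).
$$

We apply the Tomić–Weyl inequality (Marshall, Olkin and Arnold, 2011, Chapter 4). It states that $\sum g(\alpha_i)\le\sum g(\beta_i)$ for increasing convex $g$, provided that for each $j$ the $j$ largest entries of $\alpha$ sum to no more than those of $\beta$. Take $g(w)=-\log(1-tw)$. Every $\alpha_i$ is at least $1/3=\beta_3$, so it is enough to verify
$$
\max_i\alpha_i\le\beta_1,\qquad\sum_i\alpha_i\le\sum_i\beta_i. \tag{5}
$$

*Step 3: verification of (5).* If $k=1$, then $r_1=1/(p+2)$ and $r_2=1/(p+1)$. Since $\xi\ge1$,
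$$\alpha_1=\alpha_2\le\frac{p+2}{p+5}\le\beta_2\le\beta_1=\frac{p+2}{p+3},\qquad\alpha_3=\frac{p+2}{3p+4}\le\beta_1.$$
Moreover,
$$\alpha_3-\beta_3=\frac2{3(3p+4)}\le\frac{2(p+2)}{(p+3)(p+5)}\le\beta_1-\alpha_1.$$
This gives (5).

If $k\ge2$, then $-1/4<s<1/2$ and $\eta\le2/11$, so $E(-1/2)<0<E(0)$. The roots are thus real, with $0<r_1<1/2<r_2$, and $\beta_1>2/3\ge\max_i\alpha_i$. Because $\beta_1+\beta_2=\dot E(1)/E(1)$, the remaining condition in (5) reads
$$
\frac2{2+s'}+\frac1{2-s}-\frac43\le\frac{1-\eta(1+s)}{2+s+2\eta(1+s)}. \tag{6}
$$
The right side decreases in $s$ and in $\eta$.

For odd $k\ge3$, we have $-1/4<s\le s'\le0$ and $\eta\le1/7$. The left side of (6) is then at most $13/42$, and the right side is at least $3/8$.

For even $k$, we have $s'\ge0$, so the left side is at most $1/(2-s)-1/3$. Also $s\le p/(2p+4)$ and $\eta\le2/(4p+7)$. Three cases complete the proof.

| | $s\le$ | $\eta\le$ | Left side $\le$ | Right side $\ge$ |
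|---|---|---|---|---|
| $p\le4$ | $1/3$ | $2/11$ | $4/15$ | $25/93$ |
| $p=5$ | $5/14$ | $2/27$ | $19/69$ | $1/3$ |
| $p\ge6$ | $1/2$ | $1/15$ | $1/3$ | $1/3$ |

∎

### A.4 A Preliminary Lemma

The next lemma limits how quickly an equivalent kernel can rise from zero.

**Lemma 2.** *Let $g$ be continuous on $[0,\delta]$ with $g(0)\ne0$. Let $N\ge1$ and $0<d\le1$. Suppose $0\le W\le\overline W$ on $[0,\delta]$, and $W\ge\underline W>0$ on $J=[\delta e^{-(N+1)d},\delta]$. Let $\phi(u)=\int_0^uWq$, where $q$ is a linear combination of $N$ distinct nonnegative powers of $u$. Then*
$$
\int_0^\delta(\phi-g)^2\ge\kappa\,N^{-6}d^3e^{-3Nd}(d/4)^{2N},
$$
*where $\kappa>0$ depends only on $g,\delta,\underline W,\overline W$.*

*Proof.* Constants below have the same dependence as $\kappa$. We may assume that $q\not\equiv0$ and that the left side is at most one, so $\int_0^\delta\phi^2\le C$.

*Step 1: $q$ is moderate on most of $J$.* By Descartes' rule of signs, $q$ has at most $N-1$ positive zeros. So $\phi$ has at most $N$ monotone pieces, and for every $A>0$
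$$\int_{\{|\phi|\le A\}}W|q|\le2NA.$$
Chebyshev's inequality bounds the measure of $\{|\phi|>A\}$ by $C/A^2$. Hence $\{u\in J:|q(u)|>A^3\}$ has measure at most $CN/A^2$.

Put $\psi(t)=q(\delta e^{-t})$. The set $\mathcal B=\{t\in[0,(N+1)d]:|\psi(t)|>A^3\}$ has measure at most $C_1Ne^{Nd}/A^2$, where we take $C_1\ge1$. Choose $A^2=4C_1N^2e^{Nd}/d$, so that $|\mathcal B|\le d/(4N)$.

*Step 2: a progression that avoids $\mathcal B$.* Fix $t\ge(2N+1)d$ and let $m=\lfloor t/d\rfloor-1\ge2N$. For $\tau\in[d,d+d/m]$, the $N$ points $t-j\tau$ with $m-N<j\le m$ lie in $[0,(N+1)d]$.

Each such $j$ exceeds $m/2$. The values of $\tau$ for which one of these points falls in $\mathcal B$ therefore have measure at most $2N|\mathcal B|/m<d/m$. Choose $\tau$ for which none does.

*Step 3: extrapolation.* The sequence $\psi_i=\psi(t-(m-i)\tau)$ is a linear combination of $w_1^i,\dots,w_N^i$ with distinct $w_j\in(0,1]$. It satisfies $|\psi_i|\le A^3$ for $0\le i<N$.

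Let $\sum_{i<N}c_iw^i$ interpolate $w^m$ at $w_1,\dots,w_N$. Then $\psi_m=\sum_{i<N}c_i\psi_i$. In Newton's form of the interpolant, the divided difference of order $r$ is at most $\binom mr$ in absolute value. The absolute coefficients of $\prod_{j\le r}(w-w_j)$ sum to at most $2^r$. Therefore
$$
|\psi(t)|\le A^3\sum_{r<N}\binom mr2^r\le A^3(4/d)^N(1+d/2)^m\le He^{t/2},\qquad H=A^3(4/d)^N.
$$

*Step 4: conclusion.* Integrating, $|\phi(u)|\le CH\sqrt u$ for $u\le\delta e^{-(2N+1)d}$. Note that $H^2\ge e^{(2N+1)d}$. For a small constant $\kappa_1$ and all $u\le\kappa_1H^{-2}$, we thus have $|\phi(u)|\le|g(0)|/3$ and $|g(u)|\ge2|g(0)|/3$. So $\int_0^\delta(\phi-g)^2\ge\kappa_1H^{-2}g(0)^2/9$, which is the claim. ∎

### A.5 Proof of Theorem 3

**Part 1.** By Lemma 1, each $\phi\in\Phi$ equals $-\int_0^uKq$, where $q$ combines $N=p+1+k$ nonnegative powers. Apply Lemma 2 with $W=K$ and $g=\phi_\ell^*$, which is nonzero at the origin by (4).

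If $K(0)>0$, then $K$ is bounded below on some $[0,\delta]$, and we take $d=1$. The bound $\kappa e^{-6k}$ follows because $16e^3<e^6$.

In general, $K$ is bounded below on some interval $[\delta e^{-d_0},\delta]\subset(0,1]$ with $0<d_0\le1$. Taking $d=d_0/(N+1)$ gives a lower bound $(CN)^{-2N-9}$. This is at least $\kappa(k+1)^{-3k}$.

**Part 2.** Here $\phi$ lies in the span of $M\le p+(k+1)(m+1)$ distinct positive integer powers, which include $u,\dots,u^{p+1}$. Form the functions $L_i$ from zero and these exponents in increasing order. Then $|z_M|\le\prod_{i=1}^M(1+1/i)=M+1$.

The function $r=\phi_\ell^*-\phi$ lies in the span of $L_p,\dots,L_M$. By Cauchy–Schwarz and (3),
$$\phi_\ell^*(0)^2=r(0)^2\le\|r\|^2(z_M^2-p^2).$$
Lemma 1 and (4) give the claim.

**Part 3.** All integrals and norms are now over $[0,\infty)$. We first rederive the optimal kernel of Sacks–Ylvisaker type, keeping a remainder term.

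For $b>0$, minimize $\int(|\pi|-bu^p)_+^2$ over $\pi\in\mathcal P_{p-1}$ with $\pi(0)=1$. The objective is differentiable and coercive, so a minimizer exists. Put $g=\operatorname{sign}(\pi)(|\pi|-bu^p)_+$. This function is continuous and compactly supported, with $g(0)=1$ and $|g-\pi|\le bu^p$. The first-order conditions give $\int gu^j=0$ for $1\le j<p$.

Solutions for different $b$ are related by $g_b(u)=g_1(b^{1/p}u)$, so we can choose $b$ with $b=\int|g|u^p$. Then
$$\omega:=\int g=\int g\pi=\|g\|^2+b^2.$$

Let $\int\varphi\dot P=e_0$, and put $\psi=\omega\varphi$ and $S=\int|\psi|u^p$. Then $\int\psi g\ge\int\psi\pi-bS=\omega-bS$, and so
$$
\mathsf{MSE}(\psi)\ge\|\psi-g\|^2+2\omega-\|g\|^2+S^2-2bS\ge\|\psi-g\|^2+\omega.
$$
Equality holds at $\psi=g$. Dividing by $\omega^2$ gives
$$\mathsf{MSE}(\varphi)\ge\mathsf{MSE}^*+\|\varphi-g/\omega\|^2.$$

Take $\varphi=\phi_t$, and fix $t_0>0$ with $\int_{t_0}^\infty g^2>0$. If $t\le t_0$, then $\phi_t$ vanishes beyond $t_0$, and the last term is bounded below by a positive constant.

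If $t>t_0$, apply Lemma 2 with target $g/\omega$, $W=K(\cdot/t)$, $d=1$ and $\delta=t_0\delta_0$. Here $\delta_0\le1$ is such that $K$ is bounded below on $[0,\delta_0]$. The constants do not depend on $t$. ∎

### A.6 Proof of Theorem 4

**Part 1.** The map $\phi(u)\mapsto(-1)^\ell\phi(-u)$ preserves $\Phi$ and fixes $\phi_\ell^*$. The unique minimizer in Lemma 1 therefore has the parity of $\ell$, and we can work on $[0,1]$.

There, $r=\phi_\ell^*-\phi$ combines $u^{j+1}$ and the powers up to $p+1$ that have the parity of $\ell$. It is orthogonal to those powers below $p$. So $r$ ranges over the span of the last two Müntz–Legendre functions, with exponents $\bar p$ and $j+1$, subject only to $r(1)=\phi_\ell^*(1)$.

The minimum of $\int_0^1r^2$ is $\phi_\ell^*(1)^2/\{(2\bar p+1)+(2j+3)\}$. Doubling it gives the claim.

**Part 2.** Write $u_\pm=\max\{\pm u,0\}$. For $\pi\in\mathcal P_{p-1}$, set
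$$T_j\pi=\pi-\pi(1)u_+^{j+1}-\pi(-c)(u_-/c)^{j+1}.$$
This function vanishes at both ends of $\mathcal U$, its derivative lies in the span of $R$, and $T_j\pi\to\pi$ in $L^2$.

The linear map $\pi\mapsto\int(T_j\pi)\dot P$ thus converges to an invertible map. For large $j$, we can choose $\pi_j\to\phi_\ell^*$ with $T_j\pi_j\in\Phi$. Lemma 1 gives $\Delta(Q)\to0$.

The two claims following the theorem are proved in the same way. With a redundant intercept at $c=0$, the first entry of $a$ in A.1 is free, so the constraint $\phi(0)=0$ disappears. One then takes $T_j\pi=\pi-\pi(1)u^{j+1}$. With exponential regressors, one subtracts the combination of $e^{j(u-1)}$ and $e^{-j(u+c)}$ that matches $\pi$ at both ends; its coefficients stay bounded. ∎

### A.7 Proof of Theorem 5

All bounds below are uniform in $\mathsf x\in\mathcal X$. In the variable $u=(x-\mathsf x)/h$, let $[a,b]$ be the true window and let $\hat a,\hat b$ correspond to $x_-,x_+$. Let $T$ be the Taylor polynomial of $F$ of degree $p$ at $\mathsf x$. Define
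$$
Z(u)=\frac{(\hat F-F)(\mathsf x+hu)-(\hat F-F)(\mathsf x)}h,\qquad\varrho(u)=\frac{(F-T)(\mathsf x+hu)}h,
$$
and $Y=Z+\varrho$. Then $h^{-1}\hat F(\mathsf x+hu)-Y(u)$ is a polynomial of degree at most $p$. Its $(\ell+1)$th derivative at zero is $h^\ell f^{(\ell)}(\mathsf x)$.

We use three standard bounds.

- Taylor's theorem gives $\|\varrho\|_{C^1}=O(h^p)$.
- Bernstein's inequality on a grid of mesh $1/n$, with monotonicity of $\hat F$ and $F$, gives $\sup|Z|=O_{\mathbb P}(\epsilon_n)$. In particular, every window contains of order $nh$ observations with probability approaching one.
- Since $f$ is bounded below, the longest subinterval of $\mathcal X$ with no observation has length $O_{\mathbb P}(\log n/n)$. So $|\hat a-a|+|\hat b-b|=O_{\mathbb P}(\epsilon_n^2)$.

**Step 1: first-order conditions.** The feasible directions in the regression are $(u-\hat a)(\hat b-u)\pi(u)$ with $\pi\in\mathcal P_{p-2}$. The weights cancel the first two factors, so the residuals are orthogonal in the sample to $\mathcal P_{p-2}$. Define
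$$
\mathcal Mg=\Big(g(a),\ g(b),\ \Big\{\int_a^bgu^j\,du\Big\}_{j=0}^{p-2}\Big),
$$
$$
\hat{\mathcal M}g=\Big(g(\hat a),\ g(\hat b),\ \Big\{\frac1{f(\mathsf x)}\int_{(a,b]}gu^j\,\big[f(\mathsf x+hu)\,du+dZ\big]\Big\}_{j=0}^{p-2}\Big).
$$
Then $h^\ell(\hat f^{(\ell)}_{\mathtt{AD}}-f^{(\ell)})=\hat\pi^{(\ell+1)}(0)$, where $\hat\pi\in\mathcal P_p$ solves $\hat{\mathcal M}\hat\pi=\hat{\mathcal M}Y$.

**Step 2: the limiting equations.** The map $\mathcal M$ is injective on $\mathcal P_p$. Indeed, an element of its kernel has the form $(u-a)(b-u)s(u)$ with $s\in\mathcal P_{p-2}$, and is orthogonal to $s$. The inverse is uniformly bounded, because $(a,b)$ ranges over a compact set with $b-a\ge1$.

Let $\pi\in\mathcal P_p$ solve $\mathcal M\pi=\mathcal MY$. Then $\|\pi\|_{C^1}=O_{\mathbb P}(\epsilon_n+h^p)$. Integration by parts gives $\int\phi_\ell^*\,d(\pi-Y)=0$, so
$$
\pi^{(\ell+1)}(0)=\int\phi_\ell^*\,d\pi=\int\phi_\ell^*\,dY=h^\ell\big(\hat f^{(\ell)}_{\mathtt{ND}}-f^{(\ell)}\big).
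$$

**Step 3: comparison.** For $g\in C^1$, integration by parts gives
$$|(\hat{\mathcal M}-\mathcal M)g|=O_{\mathbb P}(\epsilon_n+h)\|g\|_{C^1}.$$
In particular, $\hat{\mathcal M}$ has a bounded inverse on $\mathcal P_p$ with probability approaching one.

The process $Z$ has jumps of size $1/(nh)$ and a bounded slope between them. Hence $|Z(\hat a)-Z(a)|+|Z(\hat b)-Z(b)|=O_{\mathbb P}(\epsilon_n^2)$.

Next, the measure $2Z\,dZ$ equals $d(Z^2)$ plus a mass $(nh)^{-2}$ at each jump. Another integration by parts gives $\int Zu^j\,dZ=O_{\mathbb P}(\epsilon_n^2)$. Thus $|(\hat{\mathcal M}-\mathcal M)Z|=O_{\mathbb P}(\epsilon_n^2+h\epsilon_n)$.

Combining these bounds,
$$
\hat{\mathcal M}(\hat\pi-\pi)=(\hat{\mathcal M}-\mathcal M)(Z+\varrho-\pi)=O_{\mathbb P}\big((\epsilon_n+h)(\epsilon_n+h^p)\big).
$$
This proves the first claim.

**Step 4: normality.** Under the additional bandwidth conditions, this remainder is $o_{\mathbb P}((nh)^{-1/2})$. The bias of $h^\ell\hat f^{(\ell)}_{\mathtt{ND}}$ is $O(h^p)=o((nh)^{-1/2})$. Its centered version, multiplied by $\sqrt{nh}$, is a sum of independent terms bounded by $C/\sqrt{nh}$, with total variance tending to $\nu_\ell$. The Lindeberg theorem completes the proof. ∎
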